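# A TIGHT WORST-CASE RATE FOR GREEDY WIRE-SIZING, AND A QUADRATICALLY CONVERGENT ALTERNATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm GWSA minimizes the weighted Elmore delay of a routing tree with $n$ segments of continuously variable width. Chu and Wong proved that it reaches relative precision $\epsilon$ in $O(n\log\frac1\epsilon)$ time. Their bound hides an instance-dependent factor $1/(1-\alpha)$, which grows with $n$ even for a uniform wire. In this paper, we replace that factor by $O(\Lambda^2)$. The parameter $\Lambda$ is at most $1+\ln\frac1{1-\alpha}$ and at most the depth of the tree. For single-layer wiring with widths in $[L,U]$, it is also at most $5+\ln(U/L)$, so the number of iterations is bounded independently of the tree, the driver and the loads. A matching lower bound shows that the factor $\Lambda^2$ is necessary in the worst case. We also give a deterministic algorithm that uses $O(n\log n\,(\log(2+\Delta)\log n+\log\log\frac1\epsilon))$ real arithmetic operations, where $1+\Delta$ is the largest ratio between the width bounds of a segment. This bound involves no electrical parameter.

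## 1. INTRODUCTION

Wires account for a large share of the delay of a VLSI circuit, and adjusting their widths is a standard way to reduce it. The basic task is the weighted sink delay problem: choose a width for every segment of a routing tree so as to minimize a weighted sum of the Elmore delays [10] at the sinks. Lagrangian relaxation handles other objectives by solving this problem repeatedly [2].

The algorithm GWSA sweeps over the tree and gives each segment its best width with the others held fixed. Cong and Leung [8] introduced it for discrete widths, and Chen and Wong [3] adapted it to continuous widths. Chu and Wong [4] proved that, from any feasible start,

$$\left\lceil \log_{1/\alpha}\frac{(1+\Delta)\Delta}{(1-\alpha)\epsilon}\right\rceil$$

iterations determine every width to relative precision $\epsilon$. Here $\Delta=\max_i (U_i-L_i)/L_i$, where $[L_i,U_i]$ is the allowed range of the $i$-th width. Linear convergence was later extended to wider classes of geometric programs [6, 15].

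The constant $\alpha$ of [4] depends on the instance. Let $\kappa-1$ be the largest possible ratio of the wire resistance upstream of a segment to the driver resistance. Then $1/(1-\alpha)\ge\kappa$, and the coefficient of $\ln\frac1\epsilon$ above is at least $\kappa-1$. For a chain of $n$ identical segments with a fixed driver, the guaranteed run time is therefore quadratic in $n$. In general it can be exponential in the length of the input.

Other methods are available. The algorithm of [5] sizes a single wire in quadratic time and has an extension to trees. Box-constrained Newton methods [7] solve the related matrix balancing problem. The interior point method of [9] solves convex programs of bounded treewidth in nearly linear expected time. The bounds in [7, 9] contain at least a factor $\log\frac1\epsilon$ and the logarithm of a condition number, and they control the objective or a residual instead of the individual variables.

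In this paper, we first determine the worst-case rate of GWSA itself. Let $h$ be the largest number of segments on a source-to-sink path. Let $\Gamma$ be the factor by which the ratio of resistance to area capacitance varies over all segments and all allowed widths. Put

$$\Lambda=\min\{\,h,\ \ 1+\ln\kappa,\ \ 5+\tfrac12\ln\Gamma\,\}.$$

We prove that $\lceil 2(\Lambda+2)^2\ln(2\Delta/\epsilon)\rceil$ iterations suffice from any feasible start (Theorem 1). This improves the dependence on $\kappa$ exponentially, and it removes that dependence when $h$ or $\Gamma$ is bounded. A fixed set of layers with fixed width limits has bounded $\Gamma$. We then construct wires on which GWSA needs $\Omega(\Lambda^2\log\frac1\epsilon)$ iterations (Theorem 2).

Our second contribution is an algorithm, NWSA, that avoids this lower bound. It uses

$$O\!\left(n\log n\left(\log(2+\Delta)\log(2+\Lambda)+\log\log\tfrac1\epsilon\right)\right)$$

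operations (Theorem 3). It needs no good starting solution and no nondegeneracy assumption. The price is a factor $\log n$, so the bound for GWSA is the better one when $\Lambda$, $\Delta$ and $\epsilon$ are all fixed. As in [4], an operation on real numbers has unit cost. We make no claim about bit complexity, and we report no experiments.

Several tools come from earlier work. Lemma 1 is the classical comparison principle for monotone subhomogeneous maps [14], a relative of the dominance property of [8]. Weighting a maximum norm by expected stopping times is standard for Markov decision problems [18]. Linearizing only the smooth part of a system is the idea of Josephy's method [12], and it is applied to monotone equations in [11]. Lemma 7 adapts the technique of passing piecewise linear functions up a tree [1, 13, 16].

Section 2 states the problem and two basic inequalities. Section 3 analyzes GWSA, and Section 4 proves the lower bound. Section 5 presents and analyzes NWSA.

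## 2. THE PROBLEM AND THE GREEDY ALGORITHM

We use the model of [4]. The tree has a source with driver resistance $R_D>0$ and segments $1,\dots,n$. Its leaves are sinks, with positive load capacitances and with weights that sum to 1. We write $ans(i)$, $dec(i)$ and $ch(i)$ for the segments that are proper ancestors, proper descendants and children of $i$.

At width $x_i$, segment $i$ has resistance $\hat r_i/x_i$ and capacitance $\hat c_ix_i+f_i$, where $\hat r_i,\hat c_i>0$ and $f_i\ge0$. A solution $x$ is *feasible* if $L_i\le x_i\le U_i$ for all $i$, where $0<L_i\le U_i<\infty$. Products, quotients and inequalities of vectors are taken coordinatewise.

Let $\mu_i$ be the total weight of the sinks below $i$. Let $F_i>0$ be $f_i/2$ plus all fringing and sink capacitance strictly below $i$. For a positive vector $x$, define

$$\rho_i=\frac{\mu_i\hat r_i}{x_i},\qquad \gamma_i=\hat c_ix_i,\qquad \bar R_i=R_D+\sum_{j\in ans(i)}\rho_j,\qquad \bar C_i=F_i+\sum_{j\in dec(i)}\gamma_j .$$

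The definitions give

$$\bar R_j=\bar R_i+\rho_i\ \text{ and }\ \mu_j\le\mu_i\ \text{ for } j\in ch(i),\qquad \bar C_i\ge\sum_{j\in ch(i)}(\gamma_j+\bar C_j). \tag{1}$$

We assume throughout that every $\mu_i$ is positive. A segment with $\mu_i=0$ has optimal width $L_i$, and GWSA keeps it there from the first iteration on. Such segments can be deleted after adding their area capacitance to the $F_j$ of their ancestors. This preserves (1) and costs at most one extra iteration.

Up to an additive constant, the weighted sink delay is $R_D\sum_i\gamma_i+\sum_i\rho_i\bar C_i$. The terms that contain $x_i$ add up to $\hat c_ix_i\bar R_i+\mu_i\hat r_i\bar C_i/x_i$. Write $[c]_l^u=\min\{u,\max\{l,c\}\}$. With the other widths fixed, the unique best width of segment $i$ is then, as in [3, 4],

$$G_i(x)=[q_i(x)]_{L_i}^{U_i},\qquad\text{where}\quad q_i(x)=\sqrt{\frac{\mu_i\hat r_i}{\hat c_i}\cdot\frac{\bar C_i}{\bar R_i}} .$$

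> **ALGORITHM GWSA**
>
> **S1.** Take any feasible $x$, and compute all $\mu_i$ and $F_i$.
>
> **S2.** Compute all $\bar C_i$, from the leaves upward.
>
> **S3.** Visit the segments from the source downward. At segment $i$, compute $\bar R_i$ from its parent and set $x_i:=G_i(x)$.
>
> **S4.** Repeat S2–S3.

One iteration, S2–S3, takes $O(n)$ time. Let $x^{(t)}$ be the solution after $t$ iterations. The parameters in the definition of $\Lambda$ are

$$\kappa=1+\max_k\sum_{i\in ans(k)}\frac{\hat r_i}{L_iR_D},\qquad \Gamma=\frac{\zeta_+}{\zeta_-},\qquad \zeta_+=\max_i\frac{\hat r_i}{\hat c_iL_i^2},\qquad \zeta_-=\min_i\frac{\hat r_i}{\hat c_iU_i^2}.$$

The map $q$ is monotone, and $q_i(\lambda x)<\lambda q_i(x)$ for $\lambda>1$. So the next lemma applies to it.

**Lemma 1** *Let $H$ be a monotone map from positive vectors to positive vectors such that $H_i(\lambda x)<\lambda H_i(x)$ for all $\lambda>1$. Let $0<l\le u$. If positive vectors $x,x'$ satisfy $x\le[H(x)]_l^u$ and $x'\ge[H(x')]_l^u$, then $x\le x'$.*

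**Proof:** Suppose that $\lambda=\max_i x_i/x_i'>1$, and let $i$ attain the maximum. Then $H_i(x)<\lambda H_i(x')$. If $H_i(x')\ge u_i$, we get $x_i\le u_i\le x_i'$. Otherwise,
$$x_i\le\max\{l_i,H_i(x)\}<\lambda\max\{l_i,H_i(x')\}\le\lambda x_i'.$$
Both conclusions contradict $x_i=\lambda x'_i$. □

An optimal solution exists by compactness, and it is a fixed point of $G$. By Lemma 1, it is the only fixed point. We call it $x^*$. A solution has *precision* $\epsilon$ if $|x_i-x_i^*|\le\epsilon x_i^*$ for all $i$.

Now fix a positive base point $z$, and evaluate $\rho,\gamma,\bar R,\bar C$ at $z$. For a vector $u=(u_0,u_1,\dots,u_n)$, define the weighted averages

$$A_i(u)=\frac{F_iu_0+\sum_{j\in dec(i)}\gamma_ju_j}{\bar C_i},\qquad B_i(u)=\frac{R_Du_0+\sum_{j\in ans(i)}\rho_ju_j}{\bar R_i},\qquad P_i=\frac{A_i+B_i}2 .$$

The extra coordinate is 1 for ratios of solutions. It is 0 for error vectors and for the test vectors that bound them.

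**Lemma 2** *For every positive $x$,*
$$\frac{1}{P_i(z/x)}\le\frac1{\sqrt{A_i(z/x)B_i(z/x)}}\le\frac{q_i(x)}{q_i(z)}\le\sqrt{A_i(x/z)B_i(x/z)}\le P_i(x/z).$$

**Proof:** We have $q_i(x)^2/q_i(z)^2=A_i(x/z)/B_i(z/x)$. By the Cauchy–Schwarz inequality, $A_i(x/z)A_i(z/x)\ge1$ and $B_i(x/z)B_i(z/x)\ge1$. This gives the two inner inequalities. The outer ones follow from the AM–GM inequality. □

## 3. THE CONVERGENCE RATE OF GWSA

In this section, we bound the error of GWSA by a linear recurrence that is valid at any distance from $x^*$ (Lemma 4). We then construct a weighted norm in which the recurrence contracts (Lemma 5).

For a given solution, define

$$p_i=\frac{\rho_i}{\rho_i+\bar R_i},\qquad p_i'=\frac{\gamma_i}{\gamma_i+\bar C_i},\qquad \tau_i=\min\{p_i,p_i'\}.$$

Intuitively, errors move through the tree like an unbiased random walk in which segment $i$ has length $\tau_i$. The first lemma shows that the tree is shallow in this metric.

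**Lemma 3** *For every feasible $x$, the sum of the $\tau_i$ on any source-to-sink path is at most $\Lambda$.*

**Proof:** Number the segments of the path $1,\dots,k$, starting at the source. Since $\tau_i<1$, the sum is at most $h$.

For $i<k$ we have $p_i=1-\bar R_i/\bar R_{i+1}\le\ln(\bar R_{i+1}/\bar R_i)$. Hence the sum is at most $1+\ln(\bar R_k/R_D)\le1+\ln\kappa$.

For the third bound, put $\xi_i=\rho_i/\bar R_i$, $\xi_i'=\gamma_i/\bar C_i$ and $Z_i=\bar R_i/(\mu_i\bar C_i)$. The definitions and (1) give

$$\frac{\xi_iZ_i}{\xi_i'}=\frac{\hat r_i}{\hat c_ix_i^2}\in[\zeta_-,\zeta_+],\qquad Z_{i+1}\ge Z_i(1+\xi_i)(1+\xi_{i+1}').$$

Thus $Z_i$ increases along the path. The path splits into three consecutive blocks, any of which may be empty.

*Block 1: $Z_i<\zeta_-$.* Except at the last index of the block,
$$\tau_i\le\xi_i'\le\xi_iZ_i/\zeta_-\le(Z_{i+1}-Z_i)/\zeta_-.$$
These terms sum to at most 1, so the block contributes at most 2.

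*Block 2: $\zeta_-\le Z_i\le\zeta_+$.* Since $\ln(1+\xi)\ge\xi/(1+\xi)$, we have $\tau_i+\tau_{i+1}\le p_i+p'_{i+1}\le\ln(Z_{i+1}/Z_i)$. Summing over the consecutive pairs in the block shows that it contributes at most $1+\frac12\ln\Gamma$.

*Block 3: $Z_i>\zeta_+$.* Except at the first index of the block,
$$\tau_i\le\xi_i\le\zeta_+\xi_i'/Z_i\le\zeta_+(1/Z_{i-1}-1/Z_i).$$
So this block also contributes at most 2. □

For the rest of this section, the base point is $x^*$, and $p_i,p_i',\tau_i$ are evaluated there. Define

$$a_i=\tau_i/p_i,\qquad b_i=\tau_i/p_i',\qquad Q_i(e)=\tfrac12\big(a_iA_i(e)+b_iB_i(e)\big)\quad(e_0=0).$$

Note that $a_i,b_i\le1$. The coefficients of $e_1,\dots,e_n$ in $Q_i$ are nonnegative, and their sum is less than 1.

**Lemma 4** *Let $x$ be positive and let $e\ge0$.*

*(a) If $x/x^*\le1+e$, then $G_i(x)/x_i^*\le1+Q_i(e)$ for all $i$.*

*(b) If $x^*/x\le1+e$, then $x_i^*/G_i(x)\le1+Q_i(e)$ for all $i$.*

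**Proof:** Write $A=A_i(e)$, $B=B_i(e)$ and $s=q_i(x^*)/x_i^*$. Then

$$s^2=\frac{\rho_i/\bar R_i}{\gamma_i/\bar C_i}=\frac{p_i}{p_i'}\cdot\frac{1-p_i'}{1-p_i}.$$

(a) The claim is trivial if $x_i^*=U_i$. Otherwise $s\le1$. Then $p_i\le p_i'$, so $a_i=1$ and $s^2\le b_i$. By Lemma 2,

$$\frac{q_i(x)}{x_i^*}\le s\sqrt{(1+A)(1+B)}\le\frac{(1+A)+s^2(1+B)}2\le1+Q_i(e).$$

The claim follows because $G_i(x)\le\max\{x_i^*,q_i(x)\}$.

(b) The claim is trivial if $x_i^*=L_i$. Otherwise $s\ge1$. Then $p_i\ge p_i'$, so $b_i=1$ and $s^{-2}\le a_i$. By Lemma 2,

$$\frac{x_i^*}{q_i(x)}\le s^{-1}\sqrt{(1+A)(1+B)}\le\frac{s^{-2}(1+A)+(1+B)}2\le1+Q_i(e).$$

The claim follows because $G_i(x)\ge\min\{x_i^*,q_i(x)\}$. □

Let $K=(\Lambda+2)^2$.

**Lemma 5** *There is a vector $v$ with $v_0=0$ such that $0\le v_i\le K/2$ and $Q_i(v)\le v_i-\frac12$ for $1\le i\le n$.*

**Proof:** We define numbers from the source downward. If segment $i$ is attached to the source, let $d_i=\Lambda$ and $\beta_i=1$. For every segment $i$, let

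$$d_i^+=d_i-\tau_i,\qquad \beta_i^+=\beta_i+\frac{\tau_i(d_i^++1)}{2-\tau_i},$$

and give each child $j$ the values $d_j=d_i^+$ and $\beta_j=\beta_i^+$. Put $\sigma_i=\beta_i+d_i$ and $\sigma_i^+=\beta_i^++d_i^+$. By Lemma 3, $d_i^+\ge0$, and hence $1\le\beta_i\le\beta_i^+\le\sigma_i^+$. Rearranging the definitions gives

$$\beta_i^+=\beta_i+\frac{\tau_i}2(\sigma_i^+-\beta_i+1),\qquad \sigma_i=\sigma_i^++\frac{\tau_i}2(\beta_i-\sigma_i^++1). \tag{2}$$

Define
$$v_i=\tfrac12(a_i\sigma_i^++b_i\beta_i+1).$$

First we bound $v_i$. Since $2-\tau_i\ge1$,
$$\sigma_i^+-\sigma_i\le\tau_id_i^+\le\tfrac12\big(d_i^2-(d_i^+)^2\big).$$
Summing along the path to $i$ gives $\sigma_i^+\le1+\Lambda+\Lambda^2/2$. Therefore $v_i\le\sigma_i^++\frac12\le K/2$.

Next, we use $p_ia_i=\tau_i$, $b_i\le1$, $p_i\ge\tau_i$, $\beta_i\ge1$ and (2) to obtain

$$(1-p_i)\beta_i+p_iv_i\le\beta_i+\tfrac12\big(\tau_i\sigma_i^+-p_i(\beta_i-1)\big)\le\beta_i^+. \tag{3}$$

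In the same way, $p_i'b_i=\tau_i$, $a_i\le1$, $p_i'\ge\tau_i$ and $\sigma_i^+\ge1$ give

$$(1-p_i')\sigma_i^++p_i'v_i\le\sigma_i^++\tfrac12\big(\tau_i\beta_i-p_i'(\sigma_i^+-1)\big)\le\sigma_i. \tag{4}$$

If $i$ is attached to the source, then $B_i(v)=0$. For $j\in ch(i)$, we have $B_j(v)=(1-p_i)B_i(v)+p_iv_i$. So (3) and induction from the source give $B_i(v)\le\beta_i$ for all $i$.

Induction from the leaves gives $A_i(v)\le\sigma_i^+$. Indeed, suppose that this holds for the children of $i$. Each child $j$ has $\sigma_j=\sigma_i^+$, so (4) and (1) yield

$$\bar C_iA_i(v)=\sum_{j\in ch(i)}(\gamma_j+\bar C_j)\big(p_j'v_j+(1-p_j')A_j(v)\big)\le\sigma_i^+\bar C_i .$$

Consequently $Q_i(v)\le\frac12(a_i\sigma_i^++b_i\beta_i)=v_i-\frac12$. □

Let $e_i(x)=\max\{x_i/x_i^*,\,x_i^*/x_i\}-1$ and $E(x)=\max_ie_i(x)$. A feasible $x$ has precision $E(x)$, and $E(x)\le\Delta$.

**Theorem 1** *For every feasible starting solution and every $t\ge0$,*
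$$E(x^{(t)})\le2\left(1-\frac1{2(\Lambda+2)^2}\right)^tE(x^{(0)}).$$
*Hence, for $0<\epsilon\le\Delta$, GWSA reaches precision $\epsilon$ within $\lceil2(\Lambda+2)^2\ln(2\Delta/\epsilon)\rceil$ iterations of $O(n)$ time each. The iteration bound holds for any order of re-sizing, provided that each iteration re-sizes every segment.*

**Proof:** Let $\tilde v_i=v_i+K/2$ for $i\ge1$. Then $K/2\le\tilde v_i\le K$, and
$$Q_i(\tilde v)\le\tilde v_i-\tfrac12\le\left(1-\tfrac1{2K}\right)\tilde v_i.$$
Suppose that $e(x)\le c\tilde v$. By Lemma 4, re-sizing segment $i$ makes its error at most $c(1-\frac1{2K})\tilde v_i$. In particular, $e(x)\le c\tilde v$ remains true. After a full iteration, it is true with $c$ replaced by $c(1-\frac1{2K})$. Initially we may take $c=2E(x^{(0)})/K$. □

Both $\hat r_i$ and $\hat c_i$ are proportional to the length of segment $i$, so their ratio is constant on a single layer. If all widths lie in $[L,U]$, we then have $\Gamma\le(U/L)^2$.

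**Corollary 1** *Suppose that $\hat r_i/\hat c_i$ is the same for all segments and that all width bounds lie in an interval $[L,U]$. For $0<\epsilon<1$, GWSA reaches precision $\epsilon$ within*
$$\left\lceil2\left(7+\ln\frac UL\right)^2\ln\frac{2U}{L\epsilon}\right\rceil$$
*iterations. This holds for every tree and for all segment lengths, driver resistances, loads and positive sink weights.*

## 4. A MATCHING LOWER BOUND

In this section, we show that the iteration bound of Theorem 1 is optimal in the worst case, up to a constant factor.

Take a chain of $n\ge15$ segments, numbered from the source, with $\hat r_i=2^{n-1}$, $\hat c_i=1$ and $f_i=0$. Let the driver resistance and the sink capacitance both be 1. At the widths $x_i^*=2^{n-i}$, we have $\rho_i=\bar R_i=2^{i-1}$ and $\gamma_i=\bar C_i=2^{n-i}$. So $q(x^*)=x^*$, and $x^*$ is optimal whenever it is feasible. With base point $x^*$ and $u_0=0$,

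$$A_i(u)=\sum_{i<j\le n}2^{i-j}u_j,\qquad B_i(u)=\sum_{1\le j<i}2^{j-i}u_j .$$

Let $\omega=\pi/(n+1)$ and $\theta=1/(1+24\omega^2)$. Let $\phi_i=\sin(i\omega)$ for $1\le i\le n$, and let $\phi_i=0$ for all other integers $i$.

**Lemma 6** *For $1\le i\le n$, we have $\frac12\big(A_i(\phi)+\theta B_i(\phi)\big)\ge\theta\phi_i$.*

**Proof:** For $1\le k\le n+1$, we have $\phi_{i\pm k}\ge\sin((i\pm k)\omega)$. Hence
$$\phi_{i+k}+\phi_{i-k}\ge2\cos(k\omega)\phi_i\ge(2-k^2\omega^2)\phi_i.$$
For $k>n+1$ the last expression is negative, so it is still a lower bound on $\phi_{i+k}+\phi_{i-k}$. Since $\sum_{k\ge1}2^{-k}k^2=6$, we get $P_i(\phi)\ge(1-3\omega^2)\phi_i$.

*Case 1: $i<n$.* Here $\phi_i\le\phi_i+\phi_{i+2}=2\cos(\omega)\phi_{i+1}$, so $A_i(\phi)\ge\phi_{i+1}/2\ge\phi_i/4$. The left side of the lemma equals
$$\theta P_i(\phi)+\frac{1-\theta}2A_i(\phi)\ge\left(\theta(1-3\omega^2)+\frac{1-\theta}8\right)\phi_i=\theta\phi_i .$$

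*Case 2: $i=n$.* We have $4\omega\le\pi/4$, and $\sin s\ge0.9s$ on $[0,\pi/4]$. Therefore
$$B_n(\phi)\ge\tfrac12\sin2\omega+\tfrac14\sin3\omega+\tfrac18\sin4\omega\ge2\omega\ge2\phi_n,$$
which gives the claim. □

**Theorem 2** *On this chain, take any bounds with $L_i\le x_i^*/2$ and $U_i\ge x_i^*$. Started from the minimum widths, GWSA needs at least $\frac{n^2}{240}\ln\frac1{3\epsilon}$ iterations to reach precision $\epsilon$.*

**Proof:** Let $u_i=1-x_i/x_i^*$ and $u_0=0$. By Lemma 2, $q_i(x)\le x_i^*(1-P_i(u))$. So re-sizing segment $i$ makes $u_i$ at least $\min\{\frac12,P_i(u)\}$.

We claim that $u\ge\frac12\theta^t\phi$ after $t$ iterations. This is clear for $t=0$. Consider the visit to segment $i$ in iteration $t+1$. By induction on $t$ and $i$, we have $u_j\ge\frac12\theta^{t+1}\phi_j$ for $j<i$, and $u_j\ge\frac12\theta^t\phi_j$ for $j>i$. Lemma 6 then gives $P_i(u)\ge\frac12\theta^{t+1}\phi_i$, which proves the claim.

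Since $\max_i\phi_i\ge\frac23$, some width has relative error at least $\frac13\theta^t\ge\frac13\exp(-24\omega^2t)$. Finally, $24\pi^2<240$. □

Choose $L_i=x_i^*/2$ and $U_i=2x_i^*$. Then $\Delta=3$, $h=n$, $\kappa=2^n-1$ and $\Gamma=4^{n+1}$. All three terms in the definition of $\Lambda$ are $\Theta(n)$. Thus, for $\epsilon\le\frac1{10}$, the number of iterations is $\Theta(\Lambda^2\log\frac1\epsilon)$. The common bounds $L=\frac12$ and $U=2^n$ show that the squared logarithm in Corollary 1 is also necessary.

## 5. THE ALGORITHM NWSA

In this section, we replace the greedy sweep by a Newton-type step. We first show how to perform one step (Lemma 7). We then analyze the steps when the width ranges are narrow (Lemmas 8–10), and finally remove that restriction (Theorem 3). Arithmetic operations, comparisons and square roots have unit cost, as do the few logarithms that set the loop lengths. We assume $n\ge2$.

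**Lemma 7** *Let $\rho_i,\gamma_i,\nu_i,\nu_i'$ be positive constants, and let $0<l_i\le u_i$. The system*
$$w_i=\Big[\nu_i\Big(R_D+\sum_{j\in ans(i)}\rho_jw_j\Big)+\nu_i'\Big(F_i+\sum_{j\in dec(i)}\gamma_jw_j\Big)\Big]_{l_i}^{u_i}\qquad(1\le i\le n)$$
*has a unique solution, which can be computed in $O(n\log n)$ operations.*

**Proof:** Let $T_i=\{i\}\cup dec(i)$. In the equations for $T_i$, replace $R_D+\sum_{j\in ans(i)}\rho_jw_j$ by a parameter $r\ge0$. This subsystem has a solution by Brouwer's theorem. The solution is unique by Lemma 1, because all $F_j$ are positive. The whole system consists of the subsystems attached to the source, with $r=R_D$.

Let $\varphi_i(r)=\sum_{j\in T_i}\gamma_jw_j$. We show from the leaves upward that $\varphi_i$ is continuous, nondecreasing and piecewise linear, has $O(|T_i|)$ vertices, and is constant after its last vertex. We use the elementary fact that, for $\lambda\ge0$,

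$$w=[c-\lambda w]_l^u\iff w=[c/(1+\lambda)]_l^u. \tag{5}$$

*Recurrence.* Let $g=F_i+\sum_{j\in ch(i)}\varphi_j$. For $s\ge0$, define
$$w(s)=\left[\frac{\nu_is+\nu_i'g(s)}{1+\nu_i\rho_i}\right]_{l_i}^{u_i},\qquad r(s)=s-\rho_iw(s).$$
By (5), the solutions of the subsystem with parameter $r$ correspond one-to-one, through $s=r+\rho_iw_i$, to the values $s\ge0$ with $r(s)=r$. So the continuous function $r(s)$ takes each nonnegative value exactly once. Also $r(0)<0$ and $r(s)\to\infty$. Hence $r(s)$ is negative before some point $s_0$ and increases strictly from 0 afterwards. The graph of $\varphi_i$ is therefore
$$\big\{\big(r(s),\ g(s)-F_i+\gamma_iw(s)\big):s\ge s_0\big\}.$$

The expression inside the brackets in $w(s)$ increases strictly with $s$. We can thus obtain the graph of $\varphi_i$ as follows. Cut the graph of $g$ at the at most two points where this expression equals $l_i$ or $u_i$. Apply one affine map of the plane to each piece. Then discard the initial part with negative abscissa. This adds $O(1)$ vertices and preserves the stated properties.

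*Representation.* Store the vertices of each graph in order in a balanced tree that supports search, split and concatenation in logarithmic time [17, Chapter 4]. Each node holds a pending affine map for its subtree, which is passed to its children when the node is visited. The cut points and $s_0$ are found by binary search. So passing from $g$ to $\varphi_i$ costs $O(\log n)$.

*Addition.* We add the functions of the children two at a time. Suppose that two summands represent $n_1\le n_2$ segments. The first is affine on each of $O(n_1)$ intervals. Split the second at the median endpoint of these intervals, inserting a vertex there, and recurse on both halves. On a single interval, the addition is one affine map. Concatenate the pieces on return.

At recursion depth $d$ there are at most $2^d$ pieces, of total size $O(n_2)$. By concavity of the logarithm, the cost is
$$O\Big(\sum_{2^d=O(n_1)}2^d\log(2+n_2/2^d)\Big)=O\Big(n_1\log\frac{n_1+n_2}{n_1}\Big).$$
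Charge $O(\log\frac{n_1+n_2}{n_1})$ to each of the $n_1$ segments. The charges to any one segment telescope to $O(\log n)$.

*Recovery.* Record all changes to the data structures and undo them in reverse order. Each $\varphi_i$ reappears before the functions of the children of $i$, and by then its true parameter $r$ is known. By (5),
$$w_i=\left[\frac{\nu_ir+\nu_i'(F_i+\varphi_i(r))}{1+\nu_i'\gamma_i}\right]_{l_i}^{u_i}.$$
The children of $i$ receive the parameter $r+\rho_iw_i$. This pass also costs $O(n\log n)$. □

The algorithm maintains a lower bound $y$ on the optimum and a base point $z$. Call $(y,z)$ a *pair of excess* $\eta\ge0$ if $y$ is feasible, $y\le x^*$, $y\le z$, and

$$q_i(z)\le(1+\eta)z_i\quad\text{whenever } y_i<U_i .$$

The vector $z$ need not be feasible.

> **PROCEDURE STEP$(y,z)$**
>
> **S1.** With base point $z$ and $w_0=1$, use Lemma 7 to solve
> $$w_i=\left[\frac{z_i}{q_i(z)}P_i(w)\right]_{z_i/U_i}^{z_i/y_i}\qquad(1\le i\le n).$$
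> **S2.** Let $\bar w=\max_{0\le i\le n}w_i$, let $\delta=1-\min_{0\le i\le n}w_i/\bar w$, and let
> $$\psi(s)=\frac{1-(1-s/\bar w)^2}{1-\delta^2}.$$
> **S3.** Return $(y',z')$, where $y_i'=z_i/w_i$ and $z_i'=y_i'\,\psi(w_i)$.

The quadratic correction $\psi$ absorbs the linearization error, so a step creates no new excess.

**Lemma 8** *If $(y,z)$ is a pair of excess $\eta$, then $(y',z')$ is a pair of excess $2\delta\eta$. Moreover, $y\le y'$ and $z'\le y'/(1-\delta^2)$.*

**Proof:** By S1 and Lemma 2,
$$y_i'=[q_i(z)/P_i(w)]_{y_i}^{U_i}\le[q_i(y')]_{y_i}^{U_i}.$$
Since $y\le x^*$, the vector $x^*$ remains optimal under the bounds $[y,U]$. Lemma 1 therefore gives $y\le y'\le x^*$.

The function $\psi$ is concave, increases on $[0,\bar w]$, and equals 1 at $\min_iw_i$. Thus $1\le\psi(w_i)\le1/(1-\delta^2)$ for $0\le i\le n$. This gives $y'\le z'\le y'/(1-\delta^2)$.

It remains to bound the excess. The function $\chi(s)=\psi(s)/s$ is affine and decreasing. We have $z_j'/z_j=\chi(w_j)$ for $j\ge1$, and $1\le\chi(w_0)$. Since $P_i$ is an average, Lemma 2 gives
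$$q_i(z')\le q_i(z)P_i(z'/z)\le q_i(z)\,\chi(P_i(w)).$$
Suppose that $y_i'<U_i$, and let $s=q_i(z)/z_i$. Then $y_i<U_i$, so $s\le1+\eta$. Also $y_i'\ge q_i(z)/P_i(w)$, which means that $P_i(w)\ge sw_i$. By concavity of $\psi$,
$$\frac{q_i(z')}{z_i'}\le\frac{s\chi(sw_i)}{\chi(w_i)}=\frac{\psi(sw_i)}{\psi(w_i)}\le1+(s-1)\frac{w_i\psi'(w_i)}{\psi(w_i)} .$$
The last fraction equals $2(\bar w-w_i)/(2\bar w-w_i)$, which lies in $[0,2\delta]$. Hence $q_i(z')\le(1+2\delta\eta)z_i'$. □

Call an instance *narrow* if $U_i\le\frac54L_i$ for all $i$.

**Lemma 9** *In a narrow instance, every pair of excess $\eta$ satisfies $x^*\le(1+\frac54K\eta)z$.*

**Proof:** Let $e_i=\max\{0,x_i^*/z_i-1\}$. Since $z_i\ge L_i$, we have $e_i\le\frac14$.

For every $i$, we have $G_i(z)\le(1+\eta)z_i$. If $y_i=U_i$, this holds because $z_i\ge U_i$. Otherwise it follows from the definition of excess and $z_i\ge L_i$. Lemma 4(b) now gives $x_i^*/z_i\le(1+\eta)(1+Q_i(e))$, and so $e_i\le Q_i(e)+\frac54\eta$.

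Take $v$ from Lemma 5. The vector $u=e-\frac52\eta v$ satisfies $u_i\le Q_i(u)$ for all $i$. The coefficients of $Q_i$ are nonnegative with sum less than 1, so the largest coordinate of $u$ cannot be positive. Thus $e_i\le\frac52\eta v_i\le\frac54K\eta$. □

**Lemma 10** *In a narrow instance, start from $y=z=G(L_1,\dots,L_n)$, and let $0<\epsilon\le\frac1{10}$. After*
$$\lceil\log_2(2K)\rceil+\left\lceil\log_2\!\left(4\ln\tfrac1\epsilon\right)\right\rceil$$
*calls of STEP, we have $(1-\epsilon)x^*\le y\le x^*$.*

**Proof:** The initial $y$ is at most $x^*$ by monotonicity. If $y_i<U_i$, then $q_i(y)\le\frac54q_i(L_1,\dots,L_n)\le\frac54y_i$. So the initial pair has excess $\eta_0=\frac14$. Let $\delta_k$ be the value of $\delta$ in the call applied to the $k$-th pair. By Lemma 8, the next pair has excess $\eta_{k+1}=2\delta_k\eta_k$.

For the $k$-th pair, define
$$g_k=\max_i\frac{z_i}{y_i},\qquad g_k^*=\max\Big\{1,\max_i\frac{x_i^*}{z_i}\Big\},\qquad \varepsilon_k=1-\frac1{g_kg_k^*}.$$
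Then $y\ge(1-\varepsilon_k)x^*$. Since $y\le y'\le x^*$, all of $w_0,\dots,w_n$ lie in $[1/g_k^*,g_k]$. Therefore $\delta_k\le\varepsilon_k$.

*Linear phase.* We always have $g_k^*\le\frac54$, and $g_0=1$, so $\varepsilon_0\le\frac14$. If $\varepsilon_k\le\frac14$, then $g_{k+1}\le\frac{16}{15}$ by Lemma 8, and so $\varepsilon_{k+1}\le1-\frac{15}{16}\cdot\frac45=\frac14$. Hence $\delta_k\le\frac14$ for all $k$, and each call at least halves the excess. Put $m_k=\max\{\varepsilon_k,\frac54K\eta_k\}$ and $k_0=\lceil\log_2(2K)\rceil$. Then $m_{k_0}\le\frac14$.

*Quadratic phase.* We have $\frac54K\eta_{k+1}\le2m_k^2$. By Lemmas 8 and 9,
$$\varepsilon_{k+1}\le\Big(1-\frac1{g_{k+1}}\Big)+\Big(1-\frac1{g^*_{k+1}}\Big)\le\delta_k^2+\tfrac54K\eta_{k+1}\le3m_k^2 .$$
So $3m_{k+1}\le(3m_k)^2$, and $3m_{k_0+j}\le(3/4)^{2^j}$. This is at most $\epsilon$ once $2^j\ge4\ln\frac1\epsilon$. □

We apply Lemma 10 to instances obtained by shrinking the original width ranges. Their optima are feasible for the original instance, so Lemma 3 holds for them with the original $\Lambda$. Lemmas 5, 9 and 10 therefore hold for them with the original $K$.

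> **ALGORITHM NWSA**
>
> **S1.** Set $y_i:=L_i$ for all $i$.
>
> **S2.** Repeat $\lceil\log_{9/8}(1+\Delta)\rceil$ times: run the procedure of Lemma 10 with precision $\frac1{10}$ on the ranges $[y_i,\min\{U_i,\frac54y_i\}]$, and replace $y$ by the result.
>
> **S3.** Do the same once more with precision $\epsilon$, and output $y$.

**Theorem 3** *For every instance of Section 2 with $n\ge2$ and every $0<\epsilon\le\frac1{10}$, NWSA outputs a feasible $y$ with $(1-\epsilon)x^*\le y\le x^*$. It uses*
$$O\!\left(n\log n\left(\log(2+\Delta)\log(2+\Lambda)+\log\log\tfrac1\epsilon\right)\right)$$
*real arithmetic operations, and the implied constant is absolute.*

**Proof:** Suppose that $y$ is feasible and that $y\le x^*\le My$ before a round. Let $\hat G$ and $\hat x$ be the greedy map and the optimum for the narrow ranges of that round.

For each $i$, either $x_i^*=U_i$ or $q_i(x^*)\le x_i^*$. Since also $y_i\le x_i^*$, we have $\hat G(x^*)\le x^*$. Lemma 1 gives $\hat x\le x^*$.

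Let $\lambda=\min\{1,\frac5{4M}\}$. Then $\lambda x_i^*\le\min\{U_i,\frac54y_i\}$. If $x_i^*=L_i$, then $\lambda x_i^*\le y_i$. Otherwise $\lambda x_i^*\le\lambda q_i(x^*)\le q_i(\lambda x^*)$. Hence $\lambda x^*\le\hat G(\lambda x^*)$, and Lemma 1 gives $\lambda x^*\le\hat x$.

A round of S2 returns a vector between $\frac9{10}\hat x$ and $\hat x$. It therefore replaces $M$ by $\max\{\frac{10}9,\frac89M\}$. Initially $M=1+\Delta$, so $M\le\frac{10}9$ after S2. In S3 we then have $\lambda=1$ and $\hat x=x^*$, and Lemma 10 gives the stated precision.

By Lemma 10, the total number of calls of STEP is $O(\log(2+\Delta)\log K+\log\log\frac1\epsilon)$. By Lemma 7, each call costs $O(n\log n)$. □

Since $\Lambda\le n$, an instance with bounded $\Delta$ is solved in $O(n\log^2n+n\log n\log\log\frac1\epsilon)$ operations, whatever its resistances and capacitances may be.
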